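# A SHORT CONVERGENCE PROOF FOR AN EXTRAGRADIENT-LIKE METHOD UNDER LIPSCHITZ CONTINUITY ON BOUNDED SETS, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A short, self-contained proof is given that Peyvand's double-projection method converges weakly to a solution of a solvable variational inequality in a real Hilbert space. On the feasible set, the operator is assumed pseudo-monotone, sequentially weakly continuous and Lipschitz on bounded subsets. Weak cluster points are identified by testing at one point of a line segment, in place of the usual perturbation argument. The original theorem is stated for locally Lipschitz operators, and its proof takes such operators to be Lipschitz on bounded sets. In finite dimensions they are, and we recover the theorem as stated. In infinite dimensions the literal statement is false, as we show by an unconstrained example with a monotone operator.

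*Key words and phrases:* Variational inequality problem; Pseudo-monotonicity; Extragradient method; Line search; Weak convergence.

2020 *Mathematics Subject Classification.* 47J20, 47H05, 65K15, 90C33.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. This paper concerns the variational inequality problem (VIP)

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),p-x^*\rangle\ge 0\quad \forall p\in C. \tag{1.1}$$

A classical way to solve it is the extragradient method of Korpelevich [3],

$$y_n=P_C(x_n-\alpha F(x_n)),\qquad x_{n+1}=P_C(x_n-\alpha F(y_n)),$$

where $P_C$ is the metric projection and $\alpha$ is chosen from a Lipschitz constant of $F$. Vuong [10] proved its weak convergence for Lipschitz, pseudo-monotone and sequentially weakly continuous operators.

Peyvand [8] replaced the fixed step by a line search that lets the step grow. The rule closely resembles one used by Malitsky [4, Algorithm 1] in finite dimensions. The main theorem of [8], Theorem 3.5, asserts weak convergence to a solution when (1.1) is solvable and $F$ is locally Lipschitz, pseudo-monotone and sequentially weakly continuous.

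The term "locally Lipschitz" needs care. It is defined in [8] by neighborhoods of points. It is used, through [8, Lemma 2.2], to mean Lipschitz on bounded sets. These properties agree in finite dimensions, which is the setting of the locally Lipschitz results in [4], [5, Theorem 3.4] and [9]. They do not agree in general.

Our contributions are the following.

(1) We give a short proof of the theorem for operators that are Lipschitz on bounded subsets of $C$ (Theorem 3.4). It covers every real Hilbert space and every parameter choice allowed in [8].

(2) The main simplification is in showing that weak cluster points are solutions. The shortest earlier argument we know is that of [10], which is followed in [1, 8] and adapted to quasi-monotone operators in [11]. It treats $F(x^*)=0$ separately, chooses tolerances $\epsilon_k$ and a further subsequence, and perturbs the test point by $\epsilon_kF(x_k)/\|F(x_k)\|^2$. It then uses weak lower semicontinuity of the norm and Minty's lemma. Lemma 3.2 replaces all of this by a few lines and never leaves $C$. The device of moving along a segment is borrowed from the proof of Minty's lemma [6, 2]; we apply it directly to the approximate solutions.

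(3) We prove that the steps $\alpha_n$ are bounded away from zero. In [8] only $\limsup\alpha_n>0$ is shown. That yields one weak cluster point which is a solution, whereas the end of the proof needs all of them to be solutions.

(4) We do not prove the theorem under the neighborhood definition alone, because it is then false. Theorem 4.1 gives a solvable problem with a monotone, locally Lipschitz and sequentially weakly continuous operator for which, with suitable parameters, no weak cluster point of the iterates is a solution.

Section 2 fixes the terminology. Section 3 contains the method and the whole convergence proof. Section 4 constructs the counterexample, on which the convergence proof does not depend. Section 5 concludes.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence. Recall that bounded sequences in $H$ have weakly convergent subsequences and that $C$ is weakly closed. The maps $P_C$ and $I-P_C$ are nonexpansive, and

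$$\langle x-P_C(x),\,p-P_C(x)\rangle\le 0\qquad \forall x\in H,\ p\in C. \tag{2.1}$$

**Definition 2.1.** The operator $F$ is called

a) *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in H$;

b) *pseudo-monotone on $C$* if, for $x,y\in C$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

c) *locally Lipschitz* if every point has a neighborhood on which $F$ is Lipschitz;

d) *sequentially weakly continuous on $C$* if $F(x_k)\rightharpoonup F(x)$ whenever $x_k\in C$ and $x_k\rightharpoonup x$.

**Remark 2.1.** Monotone operators are pseudo-monotone. A locally Lipschitz operator is Lipschitz on every compact set, and hence on every bounded set if $\dim H<\infty$.

## 3. THE METHOD AND CONVERGENCE ANALYSIS

Throughout this section we assume:

**A1:** $F$ is pseudo-monotone and sequentially weakly continuous on $C$.

**A2:** The solution set $S$ of (1.1) is nonempty.

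**A3:** $F$ is Lipschitz on every bounded subset of $C$.

**Algorithm 1** ([8, Algorithm 1])

**Initialization:** Fix $\sigma,\theta\in(0,1)$, $\alpha_0,\alpha_{\max}>0$ and $x_0\in C$.

**Step 1.** For $j=0,1,2,\dots$, form the trial step $\lambda=\theta^j\alpha_n$ and the trial point $y=P_C(x_n-\lambda F(x_n))$. Call $\alpha$ *admissible* if $0<\alpha\le\min\{(1+\theta^{-j})\alpha_n,\alpha_{\max}\}$ and

$$\|\alpha F(y)-\lambda F(x_n)\|\le\sigma\|y-x_n\|. \tag{3.1}$$

Accept the first trial that has an admissible $\alpha$. Denote its step by $\lambda_n$, its point by $y_n$, and its largest admissible $\alpha$ by $\alpha_{n+1}$. Stop if $y_n=x_n$.

**Step 2.** Put $x_{n+1}=P_C(x_n-\alpha_{n+1}F(y_n))$, increase $n$ by one and return to Step 1.

**Remark 3.1.** In the notation of [8], $\lambda_n=\beta_n\alpha_n$. Steps are positive, as in the proofs there. If the algorithm stops, then $x_n\in S$ by (2.1), so we consider only runs that do not stop.

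The first lemma is the only place where A3 is used. That a small step cannot decrease was observed in [4] and in [8, Lemma 3.2]. We add that a large step cannot fall too far.

**Lemma 3.1.** *Every line search terminates. If $\{x_n\}$ is bounded, then $\inf_n\alpha_n>0$.*

*Proof.* Since $x_n\in C$, each trial satisfies

$$\|y-x_n\|\le\lambda\|F(x_n)\|,\qquad \lambda\le\max\{\alpha_0,\alpha_{\max}\}. \tag{3.2}$$

By A3, any bounded set of iterates therefore lies, with all its trial points, in a set on which $F$ has a Lipschitz constant $L>0$. For a trial with $\lambda\le\rho:=\min\{\sigma/L,\alpha_{\max}\}$, the value $\alpha=\lambda$ is admissible. Applied to a single iterate, this proves termination.

Now let $\{x_n\}$ be bounded, so that one $L$ serves for all $n$. If $\alpha_n\le\rho$, the first trial is accepted and $\alpha_{n+1}\ge\alpha_n$. Otherwise $\lambda_n\ge\theta\rho$. By (3.1) and (3.2),

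$$\lambda_n\|F(x_n)\|\le\alpha_{n+1}\|F(y_n)\|+\sigma\|y_n-x_n\|\le\big(\alpha_{n+1}(1+L\lambda_n)+\sigma\lambda_n\big)\|F(x_n)\|.$$

Here $F(x_n)\ne0$ because $y_n\ne x_n$. Hence $\alpha_{n+1}\ge c:=(1-\sigma)/\big(L+(\theta\rho)^{-1}\big)$ in this case. By induction, $\alpha_n\ge\min\{\alpha_0,c\}$ for all $n$. ∎

The next lemma does not refer to the algorithm.

**Lemma 3.2.** *Let $z_k\in C$ and $z_k\rightharpoonup x^*$. If $\liminf_k\langle F(z_k),p-z_k\rangle\ge0$ for every $p\in C$, then $x^*\in S$.*

*Proof.* We have $x^*\in C$. Suppose that $\langle F(x^*),p-x^*\rangle<0$ for some $p\in C$. By the continuity in A1, the point $q=x^*+t(p-x^*)$ satisfies $\langle F(q),q-x^*\rangle<0$ for a small $t\in(0,1)$. For large $k$ we then have $\langle F(q),q-z_k\rangle<0$, so $\langle F(z_k),q-z_k\rangle<0$ by pseudo-monotonicity. Therefore

$$\langle F(z_k),p-z_k\rangle<\langle F(z_k),p-q\rangle\longrightarrow(1-t)\langle F(x^*),p-x^*\rangle<0,$$

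contrary to the hypothesis. ∎

The third lemma is the usual extragradient estimate; compare [3] and [8, Lemma 3.4]. Put $e_n=\alpha_{n+1}F(y_n)-\lambda_nF(x_n)$. Then (3.1) and (2.1) read

$$\|e_n\|\le\sigma\|x_n-y_n\|,\qquad \langle x_n-y_n+e_n,\,p-y_n\rangle\le\alpha_{n+1}\langle F(y_n),p-y_n\rangle\quad\forall p\in C. \tag{3.3}$$

**Lemma 3.3.** *For every $u\in S$ and every $n$,*

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-(1-\sigma^2)\|x_n-y_n\|^2.$$

*Proof.* By (2.1), $\langle x_n-x_{n+1},u-x_{n+1}\rangle\le\alpha_{n+1}\langle F(y_n),u-x_{n+1}\rangle$. Add (3.3) with $p=x_{n+1}$, multiply by two and expand:

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2+\|x_n-y_n\|^2-\|e_n\|^2+\|x_{n+1}-y_n+e_n\|^2\le2\alpha_{n+1}\langle F(y_n),u-y_n\rangle.$$

The right side is nonpositive, because $u\in S$ and $F$ is pseudo-monotone. The bound on $\|e_n\|$ finishes the proof. ∎

We can now prove the main result. Its last paragraph is Opial's argument [7].

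**Theorem 3.4.** *Under A1–A3, Algorithm 1 either stops at a solution of (1.1) or generates a sequence $\{x_n\}$ that converges weakly to a solution.*

*Proof.* By Lemma 3.3, $\|x_n-u\|$ converges for every $u\in S$, and $x_n-y_n\to0$. In particular $\{x_n\}$ and $\{y_n\}$ are bounded and $e_n\to0$. Dividing (3.3) by $\alpha_{n+1}$ and using Lemma 3.1, we get

$$\liminf_n\langle F(y_n),p-y_n\rangle\ge0\qquad\forall p\in C.$$

The two sequences have the same weak cluster points, and by Lemma 3.2 all of these lie in $S$.

If $u$ and $v$ are two such points, then

$$2\langle x_n,u-v\rangle=\|x_n-v\|^2-\|x_n-u\|^2+\|u\|^2-\|v\|^2$$

converges. Hence $\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and converges weakly to it. ∎

By Remark 2.1, Theorem 3.4 contains [8, Theorem 3.5] exactly as stated whenever $\dim H<\infty$.

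## 4. A COUNTEREXAMPLE

We now show that A3 cannot be replaced by Definition 2.1(c).

**Theorem 4.1.** *There are a separable real Hilbert space $H$ and a monotone, locally Lipschitz, sequentially weakly continuous operator $F:H\to H$ with $F(0)=0$ that have the following property. For $C=H$ and suitable $\sigma,\theta,\alpha_0,\alpha_{\max},x_0$, Algorithm 1 generates a bounded infinite sequence, none of whose weak cluster points solves (1.1).*

We first run the iteration for a skew linear operator, rejecting some trials by decree so that the steps are square summable. The iterates then rotate forever. Next we add a monotone operator that vanishes at all accepted points and forces exactly those rejections.

Let $\mu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. Let $H=L^2(\mu;\mathbb C)$, with the real inner product $\langle f,g\rangle=\operatorname{Re}\int\bar fg\,d\mu$. Define

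$$(Af)(\omega)=-i\omega f(\omega).$$

Then $\|A\|\le1$ and $\langle Af,f\rangle=0$. For a small $\varepsilon\in(0,\frac14]$, take

$$\sigma=1-\varepsilon,\qquad\theta=\tfrac14,\qquad\alpha_0=\varepsilon,\qquad\alpha_{\max}=1,\qquad x_0\equiv1.$$

All constants in $O(\cdot)$ below are absolute, and the estimates are uniform in $\omega\in[0,1]$.

Define sequences recursively as follows. Put $\tau_n=\alpha_1+\dots+\alpha_n$, with $\tau_0=0$, and $\delta_n=\varepsilon e^{-\tau_n}$. Let $R=\{n:\alpha_n>\delta_n\}$. Set $\lambda_n=\alpha_n/4$ if $n\in R$, and $\lambda_n=\alpha_n$ otherwise. Put

$$y_n=x_n-\lambda_nAx_n,\qquad x_{n+1}=x_n-\alpha_{n+1}Ay_n,$$

where $\alpha_{n+1}$ is the largest $\alpha$ such that

$$\|\alpha Ay_n-\lambda_nAx_n\|\le\sigma\|y_n-x_n\|. \tag{4.1}$$

Each $x_n$ is a polynomial in $\omega$ with constant term $1$, so $Ax_n\neq0$.

**Lemma 4.2.** *For small $\varepsilon$, these sequences are well defined and satisfy*

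$$\lambda_n\le\delta_n,\qquad(2-2\varepsilon)\lambda_n\le\alpha_{n+1}\le(2-\varepsilon)\lambda_n,\qquad\sum_{n\ge1}\alpha_n^2\le1,\qquad\tau_n\to\infty. \tag{4.2}$$

*Moreover, $\frac12\le|x_{n+1}|\le|x_n|\le1$ on $[0,1]$, and there are continuous functions $E_n$, with $E_0=0$, such that*

$$x_n(\omega)=e^{i\tau_n\omega+E_n(\omega)},\qquad E_{n+1}-E_n=O(\varepsilon\alpha_{n+1}^2). \tag{4.3}$$

*Proof.* Suppose $\lambda_n\le\delta_n$, as holds for $n=0$. Write $\alpha=q\lambda_n$. Since $Ax_n\perp A^2x_n$, inequality (4.1) becomes

$$(q-1)^2+q^2\lambda_n^2\,\frac{\|A^2x_n\|^2}{\|Ax_n\|^2}\le(1-\varepsilon)^2.$$

This fails for $q>2-\varepsilon$. It holds for $q=2-2\varepsilon$, because $(1-2\varepsilon)^2+4\varepsilon^2\le(1-\varepsilon)^2$. The bounds on $\alpha_{n+1}$ follow. In particular

$$\alpha_{n+1}\le2\delta_n\le 2e^{2\varepsilon}\delta_{n+1}\le4\delta_{n+1},$$

so $\lambda_{n+1}\le\delta_{n+1}$, which completes the induction. Next,

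$$\sum_{n\ge1}\alpha_n^2\le4\varepsilon\sum_{n\ge1}e^{-\tau_n}(\tau_n-\tau_{n-1})\le4\varepsilon\le1.$$

Also $\alpha_{n+1}\ge\lambda_n\ge\min\{\alpha_n,\delta_n/4\}$. If $\{\tau_n\}$ were bounded, its increments $\alpha_n$ would therefore be bounded away from zero, which is absurd.

Finally, abbreviate $\alpha=\alpha_{n+1}$ and $\lambda=\lambda_n$. Then $x_{n+1}=(1+i\alpha\omega-\alpha\lambda\omega^2)x_n$. The squared modulus of this factor is

$$1-\alpha\omega^2(2\lambda-\alpha-\alpha\lambda^2\omega^2).$$

It is at most $1$, since $2\lambda-\alpha\ge\varepsilon\lambda\ge\alpha\lambda^2$. The logarithm of the factor is

$$i\alpha\omega+\alpha(\alpha/2-\lambda)\omega^2+O(\alpha^3)=i\alpha\omega+O(\varepsilon\alpha^2).$$

This proves (4.3). It follows that $E_n=O(\varepsilon)$, so $|x_n|\ge\frac12$ for small $\varepsilon$. ∎

Let $V=\{x_m,y_m:m\ge0\}$. For $n\in R$, the trial point to be rejected is

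$$t_n=x_n-\alpha_nAx_n=(1+i\alpha_n\omega)x_n.$$

Define $a_n\in H$ by $a_n=1/\overline{t_n}$ on $[0,1)$ and $a_n(1)=0$. Then

$$|a_n|\le2,\qquad\langle a_n,v\rangle=\int_0^1\operatorname{Re}(v/t_n)\,d\omega,\qquad\langle a_n,t_n\rangle=1.$$

The next lemma says that $a_n$ strictly separates $t_n$ from $V$.

**Lemma 4.3.** *If $\varepsilon$ is small enough, then $\sup_{v\in V}\langle a_n,v\rangle<1$ for every $n\in R$.*

*Proof.* Write $v=(1+is\omega)x_m$ with $s\in\{0,\lambda_m\}$. If $m\ge n$, then $|x_m|\le|x_n|$ and $s\le\delta_n<\alpha_n$. Hence

$$\langle a_n,v\rangle\le\int_0^1\frac{|1+i\delta_n\omega|}{|1+i\alpha_n\omega|}\,d\omega<1,$$

and this bound does not depend on $m$.

There remain the finitely many $m<n$. Put $D=\tau_n-\tau_m$ and $d=\min\{1,D\}$. By (4.2),

$$s\le\tfrac23D,\qquad \max\{s,\alpha_n\}\le\min\{2\varepsilon,d\},\qquad\sum_{m<k\le n}\alpha_k^2\le d^2.$$

Also $s-\alpha_n\le\delta_m-\delta_n\le\varepsilon d$, so $s^2-\alpha_n^2\le2\varepsilon d^2$. From (4.3) and the expansion $\log(1+i\xi)=i\xi+\xi^2/2+O(|\xi|^3)$ we obtain

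$$v/t_n=\exp\!\Big(-iT\omega+\tfrac12(s^2-\alpha_n^2)\omega^2+O(\varepsilon d^2)\Big),\qquad T:=D+\alpha_n-s\ge d/3.$$

Consequently

$$\operatorname{Re}(v/t_n)\le\max\{\cos T\omega,0\}+O(\varepsilon d^2)\le\tfrac12(1+\cos T\omega)+O(\varepsilon d^2).$$

There is an absolute $\kappa>0$ with $1-(\sin T)/T\ge\kappa\min\{1,T^2\}$ for all $T>0$. Integration therefore gives

$$\langle a_n,v\rangle\le1-\kappa d^2/18+O(\varepsilon d^2).$$

This is less than $1$ once $\varepsilon$ is below an absolute constant. ∎

Fix such an $\varepsilon$. For $n\in R$, choose $c_n\in[\frac12,1)$ with $\langle a_n,v\rangle\le c_n$ for all $v\in V$. For $j\ge0$, set

$$R_j=\{n\in R:2\pi j\le\tau_n<2\pi(j+1)\},\qquad K_j=\{x\in H:\langle a_n,x\rangle\le c_n\ \ \forall n\in R_j\}.$$

Each $R_j$ is finite. The closed convex set $K_j$ contains $V$ and the closed ball of radius $\frac14$ about $0$. It contains no $t_n$ with $n\in R_j$.

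**Lemma 4.4.** *For every $r>0$ there is $N(r)<\infty$ such that each $x$ with $\|x\|\le r$ satisfies $x\notin K_j$ for at most $N(r)$ indices $j$.*

*Proof.* For $n\in R_j$ we have $a_n=e^{2\pi ij\omega}b_n$ on $[0,1)$, where

$$b_n(\omega)=\frac{e^{i(\tau_n-2\pi j)\omega-\overline{E_n(\omega)}}}{1-i\alpha_n\omega},\qquad|b_n|\le2.$$

The numbers $\tau_n-2\pi j$ and $\alpha_n$ are bounded, and $E_n$ converges uniformly by Lemma 4.2. So $\{b_n:n\in R\}$ is totally bounded in the supremum norm. Choose a finite $\frac1{4r}$-net $\mathcal B$ in this set.

If $\|x\|\le r$ and $x\notin K_j$, then $\langle a_n,x\rangle>\frac12$ for some $n\in R_j$. Hence, for some $b\in\mathcal B$,

$$\Big|\int_0^1e^{-2\pi ij\omega}\,\overline{b(\omega)}\,x(\omega)\,d\omega\Big|>\frac14.$$

By Bessel's inequality, this holds for at most $64r^2$ indices $j$ for each $b$. Take $N(r)=64r^2|\mathcal B|$. ∎

**Lemma 4.5.** *There is a monotone, locally Lipschitz and sequentially weakly continuous operator $G:H\to H$ such that*

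(i) *$G=0$ on $V\cup\{0\}$;*

(ii) *for every $x\in H$, the function $G(x)$ vanishes at $\omega=1$;*

(iii) *$\langle G(t_n),t_n\rangle\ge\frac14$ for every $n\in R$.*

*Proof.* Put $G_j=0$ if $R_j$ is empty. Otherwise let $\eta_j=\min_{n\in R_j}\operatorname{dist}(t_n,K_j)>0$ and

$$G_j(x)=\frac{x-P_{K_j}(x)}{\max\{\eta_j,\ \|x-P_{K_j}(x)\|\}}.$$

This is the gradient of the convex function $x\mapsto\int_0^{\operatorname{dist}(x,K_j)}\min\{1,s/\eta_j\}\,ds$, so it is monotone. It is also the projection of $(x-P_{K_j}(x))/\eta_j$ onto the unit ball, so it is Lipschitz and $\|G_j(x)\|\le1$.

The vector $x-P_{K_j}(x)$ lies in the finite-dimensional real span of $\{a_n:n\in R_j\}$, and depends only on the orthogonal projection of $x$ onto that span. Thus $G_j$ is sequentially weakly continuous, and $G_j(x)$ vanishes at $\omega=1$. Since $G_j=0$ on $K_j$, monotonicity gives

$$\langle G_j(x),w\rangle\le\langle G_j(x),x\rangle\qquad\forall x\in H,\ w\in K_j. \tag{4.4}$$

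Define $G=\sum_jG_j$. For any $x$, Lemma 4.4 shows that $2x\in K_j$ for all large $j$. By convexity, these $K_j$ contain the ball of radius $\frac18$ about $x$. The sum is therefore locally finite. Hence $G$ is monotone and locally Lipschitz, and (i) and (ii) hold.

To prove weak continuity, fix $w\in H$ and $r,\gamma>0$. There is $J$ such that $\pm\gamma w\in K_j$ for all $j\ge J$. By (4.4) and Lemma 4.4,

$$\sum_{j\ge J}|\langle G_j(x),w\rangle|\le rN(r)/\gamma\qquad\text{whenever }\|x\|\le r.$$

As $\gamma$ is arbitrary, the series $\sum_j\langle G_j(\cdot),w\rangle$ converges uniformly on bounded sets. Its terms are sequentially weakly continuous, and so is its sum.

Finally, (4.4) with $w=G_j(x)/4$ gives $\langle G_j(x),x\rangle\ge\frac14\|G_j(x)\|^2$ for every $j$. Since $\|G_j(t_n)\|=1$ for $n\in R_j$, this proves (iii). ∎

*Proof of Theorem 4.1.* Put $F=A+(16/\varepsilon)G$. This operator is monotone, locally Lipschitz and sequentially weakly continuous, and $F(0)=0$. We check by induction that Algorithm 1 produces the sequences constructed above.

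Since $F=A$ on $V$, the trial with step $\lambda_n$ has point $y_n\ne x_n$, and (3.1) coincides with (4.1). Its largest admissible value is $\alpha_{n+1}$, because $\alpha_{n+1}\le\min\{2\alpha_n,1\}$. If $n\notin R$, this is the first trial. If $n\in R$, it is the second, and we must show that the first trial, with point $t_n$, is rejected.

Both $\|t_n\|$ and $\|F(x_n)\|$ are at most $2$, and $\langle F(t_n),t_n\rangle\ge4/\varepsilon$ by (iii). Hence

$$\|F(t_n)\|\ge2/\varepsilon\ge\|F(x_n)\|/\varepsilon.$$

Monotonicity and $t_n-x_n=-\alpha_nF(x_n)$ give $\langle F(t_n),F(x_n)\rangle\le\|F(x_n)\|^2$. So, for every $\alpha>0$,

$$\begin{aligned}\|\alpha F(t_n)-\alpha_nF(x_n)\|^2&\ge\big(\alpha^2/\varepsilon^2-2\alpha\alpha_n+\alpha_n^2\big)\|F(x_n)\|^2\\&\ge(1-\varepsilon^2)\alpha_n^2\|F(x_n)\|^2>\sigma^2\|t_n-x_n\|^2.\end{aligned}$$

The first trial is therefore rejected, as required.

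Since $C=H$, a solution $x$ of (1.1) satisfies $F(x)=0$, and then $x(1)=0$ by (ii). On the other hand, $\{x_n\}$ is bounded and $|x_n(1)|\ge\frac12$ for all $n$. Evaluation at the atom $1$ is a bounded linear map into $\mathbb C$. Hence every weak cluster point $x$ of $\{x_n\}$ has $|x(1)|\ge\frac12$ and is not a solution. ∎

**Remark 4.1.** For $C=H$, the half-space variant [8, Algorithm 2] coincides with Algorithm 1. The example therefore also applies to the literal statement of [8, Theorem 3.6]. Our positive result concerns Algorithm 1 only.

## 5. CONCLUSION

Under A1–A3, weak convergence of Algorithm 1 follows from a lower bound on the steps, the usual extragradient estimate, and a test at one point of a segment. The last of these, Lemma 3.2, uses only A1, so it can replace the perturbation argument for other projection methods as well. Lipschitz continuity on bounded sets, on which the original proof also relies, follows from local Lipschitz continuity in finite dimensions. In infinite dimensions local Lipschitz continuity alone does not ensure convergence, even for monotone operators.
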